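# A Lower Bound for Likelihood Ideals of Smooth Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood correspondence of a discrete statistical model in $\mathbb P^n$ has codimension $n$, and it is an open question when $n$ equations generate its ideal. We prove that every smooth nonlinear projective model of dimension $d$ requires at least $n+\lceil d/2\rceil-2$ generators. This answers the question for smooth models of dimension at least five: the correspondence is a complete intersection exactly when the model is a linear space whose hyperplane arrangement is free. The threshold is exact, as we construct smooth nonlinear examples in dimensions one through four. The bound also holds for ideals that contain the ideal of the model and saturate to the likelihood ideal along a locus of codimension at least $d/2$. In this form it is attained for every $d\ge 3$.

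## 1. Introduction

Suppose that an experiment has outcomes $0,\dots,n$ and that, over repeated trials, outcome $i$ is seen $u_i$ times. A statistical model restricts the vector $p=(p_0,\dots,p_n)$ of outcome probabilities, and maximum likelihood estimation selects the point of the model that makes these counts most probable. In algebraic statistics the model is an irreducible variety $\mathcal M\subseteq\mathbb P^n_p$, and one studies the critical points on $\mathcal M$ of
$$\ell_u(p)=p_0^{u_0}\cdots p_n^{u_n}/p_+^{u_+},\qquad p_+=\sum p_i,\quad u_+=\sum u_i.$$
As $u$ varies, these points sweep out the *likelihood correspondence* $\mathcal L_{\mathcal M}\subset\mathbb P^n_p\times\mathbb P^n_u$, an irreducible variety of codimension $n$ [HS, Theorem 1.6]. Its prime ideal is the *likelihood ideal*.

Barnhill, Cobb and Faust [BCF] obtain the likelihood ideal of a toric model by adding $2\times2$ minors to the ideal of $\mathcal M$ and saturating. For independence models they find a Gröbner basis. These descriptions typically use many more than $n$ equations, and they single out, following [HS, page 79], the open question of when $\mathcal L_{\mathcal M}$ is a complete intersection.

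For linear models, work of Cohen, Denham, Falk and Varchenko [CDFV] shows that the condition is freeness of a hyperplane arrangement. The closest nonlinear results that we know assume normal crossings. Under that hypothesis, [KSSW] finds minimal generators for the parametric version of the likelihood ideal. Also under that hypothesis, Ballico and Huh [BH] show that projective space is the only smooth complete intersection of Picard rank one with an arithmetically Cohen–Macaulay logarithmic bundle. Statistical models rarely meet the coordinate hyperplanes with normal crossings, and we assume nothing about how they meet.

In this paper, we show that a smooth nonlinear model of dimension $d$ needs at least $n+\lceil d/2\rceil-2$ equations (Theorem 3.1). Here smoothness refers to the whole complex projective variety; for singular models we give a bound in terms of the codimension of the singular locus. It follows that for smooth models with $d\ge5$, the complete intersections are exactly those that come from free arrangements (Corollary 3.4).

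In the other direction, Theorem 3.5 computes the likelihood ideals of a family of Fermat hypersurfaces. They are complete intersections for $d=3,4$, and they attain the version of our bound that allows saturation for every $d\ge3$. Theorem 3.7 shows that every smooth complete intersection curve or surface has a complete intersection likelihood correspondence after a suitable complex linear re-embedding.

**Outline.** Section 2 describes the equations that are linear in the data and collects the tools we need. Section 3 proves the lower bound and gives the constructions. Section 4 treats toric models, singular models and general hypersurfaces, and records what remains open.

## 2. Background and Notation

### 2.1. Likelihood Geometry

We work over $\mathbb C$. A *model* is an irreducible closed subvariety $\mathcal M\subseteq\mathbb P^n_p$ of dimension $d\ge1$ that is not contained in $\mathcal H=V(p_0\cdots p_np_+)$. It is *nonlinear* if it is not a linear subspace. We set $p_{n+1}=p_+$ and $u_{n+1}=-u_+$, so that
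$$\log\ell_u=\sum_{i=0}^{n+1}u_i\log p_i .$$
Let $X\subseteq\mathbb C^{n+1}$ be the affine cone over $\mathcal M$, let $P$ be its linear span, and let $X^\circ$ be its set of smooth points off $\mathcal H$. Put $R=\mathbb C[p]/I_{\mathcal M}$ and $S=\mathbb C[p_0,\dots,p_n,u_0,\dots,u_n]$.

**Definition 2.1.** Let $\widehat{\mathcal L}$ be the closure of the set of $(x,u)\in X^\circ\times\mathbb C^{n+1}$ for which $\operatorname{dlog}\ell_u(x)$ vanishes on $T_xX$. Its ideal $\mathcal I\subset S$ is the *likelihood ideal*, and $\mathcal L_{\mathcal M}\subset\mathbb P^n_p\times\mathbb P^n_u$ is the variety defined by $\mathcal I$.

Over $X^\circ$, the variety $\widehat{\mathcal L}$ is a vector bundle of rank $n+1-d$ with fibers
$$\widehat{\mathcal L}_x=\mathbb Cx\oplus\{(x_0\xi_0,\dots,x_n\xi_n):\ \xi\text{ vanishes on }T_xX\}.\tag{1}$$
Indeed, $u=cx+(x_i\xi_i)_i$ has $\operatorname{dlog}\ell_u(x)=\xi$. Thus $\mathcal I$ is a bihomogeneous prime of codimension $n$. We write $\mu$ for the minimal number of generators, and call $\mathcal L_{\mathcal M}$ a *complete intersection* if $\mu(\mathcal I)=n$.

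### 2.2. Equations Linear in the Data

Let $E$ be the part of $S/\mathcal I$ of degree one in $u$. This is the analogue for implicit models of the likelihood module of [KKMSW]. It is a torsion-free graded $R$-module, and over $X^\circ$ it is dual to the bundle (1). The generators $u_0,\dots,u_n$ give a presentation $E=R^{n+1}/T$, where $T$ has rank $d$. Counting generators of $u$-degree zero and one gives
$$\mu(\mathcal I)\ \ge\ \mu(I_{\mathcal M})+\mu(T)\ \ge\ (n-d)+d.\tag{2}$$

The *score* of a rational vector field $\theta$ on $X$ is
$$\theta(\log\ell_u)=\sum_{i=0}^{n+1}u_i\,\theta(p_i)/p_i.$$
It vanishes on $\widehat{\mathcal L}$. A derivation $\theta$ of $R$ is *logarithmic* if $\theta(p_i)\in p_iR$ for $0\le i\le n+1$, and then its score lies in $T$. Conversely, if $\sum_{i\le n} a_iu_i\in T$, then (1) shows that $\sum a_ip_i\,\partial/\partial p_i$ is tangent to $X$ and kills $p_+$. Hence the module of logarithmic derivations is $R\oplus T$, with the first summand generated by the Euler field.

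For linear $\mathcal M$, freeness of this module is the definition of freeness of the arrangement $\mathcal M\cap\mathcal H$. If the arrangement is free, then $\mathcal L_{\mathcal M}$ is a complete intersection [CDFV, Theorem 2.13 and Corollary 3.8]. The converse follows from (2).

The next lemma tells us when a list of scores needs no saturation.

**Lemma 2.2.** *Let $\varphi_1,\dots,\varphi_e\in\mathcal I$ be bihomogeneous and linear in $u$, and put $J=I_{\mathcal M}+\langle\varphi_1,\dots,\varphi_e\rangle$. For $x\in X$, let $\rho(x)$ be the rank of the linear forms $\varphi_j(x,u)$. Suppose that*
$$\dim\{x\in X:\rho(x)\le c\}\le c\qquad\text{for }0\le c<d.\tag{3}$$
*Then $J$ has codimension $n$. If moreover $S/J$ is Cohen–Macaulay, then $J=\mathcal I$. In particular, this holds if $J$ has $n$ generators.*

*Proof.* We have $\rho\le d$ everywhere. Over the dense open set $X'=\{x\in X^\circ:\rho(x)=d\}$, the ideals $J$ and $\mathcal I$ agree. For each $c\le d$, the points outside $X'$ with $\rho=c$ form a set of dimension at most $c$, and the fibers of $V(J)$ over them have dimension $n+1-c$. So $\widehat{\mathcal L}$ is the only component of $V(J)$ of dimension at least $n+2$, and $J$ is generically reduced along it. A homogeneous ideal with Cohen–Macaulay quotient is unmixed, which gives $J=\mathcal I$. ∎

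### 2.3. The Tangency Locus

**Definition 2.3.** For $x\in X\setminus\{0\}$, let $U_x\subseteq P^*$ be spanned by those of $p_0,\dots,p_{n+1}$ that vanish at $x$. The *tangency locus* $Z\subsetneq\mathcal M$ is the closure of the set of points $[x]$ at which $\mathcal M$ is singular or some nonzero element of $U_x$ vanishes on $T_xX$.

**Example 2.4.** The Hardy–Weinberg curve $V(4p_0p_2-p_1^2)$ is tangent to the lines $V(p_0)$, $V(p_2)$ and $V(p_+)$. Its tangency locus consists of $(0:0:1)$, $(1:0:0)$ and $(1:-2:1)$. For a general conic, $Z$ is empty.

### 2.4. Standard Tools

We use four classical results.

**(KV)** If $B$ is a nef and big line bundle on a smooth projective variety $Y$, then $H^i(Y,\omega_Y\otimes B)=0$ for $i>0$. Equivalently, $H^i(Y,B^{-1})=0$ for $i<\dim Y$ (Kawamata–Viehweg [L, Theorem 4.3.1]).

**(A)** On an irreducible projective variety of dimension at least $r$, every section of an ample vector bundle of rank $r$ has a zero [L, Theorem 7.2.1].

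**(Lef)** If $Y\subset\mathbb P^N$ is the zero set of $r$ forms, then $H^i(\mathbb P^N,\mathbb Z)\to H^i(Y,\mathbb Z)$ is surjective for $i<N-r$. Indeed, the complement of $Y$ is a union of $r$ affine open sets. By Andreotti–Frankel [L, Theorem 3.1.1] and Mayer–Vietoris, its homology vanishes in degrees at least $N+r$. By duality, $H^i(\mathbb P^N,Y;\mathbb Z)=0$ for $i\le N-r$.

**(EN)** In a Noetherian ring, every minimal prime over the ideal $I_2$ of $2\times2$ minors of a $2\times k$ matrix has codimension at most $k-1$. If the ring is Cohen–Macaulay and $I_2$ has codimension $k-1$, then the quotient is Cohen–Macaulay [EN].

## 3. Counting the Equations of the Likelihood Correspondence

We begin with the lower bound. The idea is to differentiate $\log\ell_u$ in a constant direction that is not tangent to the model. The result has negative degree in $p$, yet it has no poles away from $Z$. A vanishing theorem forbids this when there are few equations, unless $Z$ is large, and a Lefschetz argument shows that $Z$ is small. This use of a constant normal direction is modeled on proofs of Van de Ven's theorem that a submanifold of projective space with split normal sequence is linear [V].

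**Theorem 3.1.** *Let $\mathcal M\subseteq\mathbb P^n_p$ be a nonlinear model of dimension $d$. Let $1\le s\le d$, and suppose that the singular locus of $\mathcal M$ is empty or has codimension greater than $s$. Then*
$$\mu(\mathcal I)\ \ge\ n+\lceil s/2\rceil-2 .$$
*More generally, the same bound holds for $\mu(J)$ whenever $J\supseteq I_{\mathcal M}$ is bihomogeneous and $J:I_W^\infty=\mathcal I$ for a closed set $W\subset\mathcal M$ that is empty or has codimension at least $s/2$ in $\mathcal M$.*

*Proof.* It suffices to prove the second statement. A minimal bihomogeneous generating set of $J$ contains at least $\mu(I_{\mathcal M})$ elements of $u$-degree zero. Let $e$ be the number of its elements of $u$-degree one. Let $\kappa$ be the codimension of $Z\cup W$ in $\mathcal M$, with $\kappa=d+1$ if this set is empty. We claim that
$$e\ \ge\ d+\kappa-2.\tag{4}$$
Write $\mu(I_{\mathcal M})=n-d+\delta$, where $\delta\ge0$. Lemma 3.3 below gives $\kappa\ge(s-\delta)/2$. So (4) implies $\mu(J)\ge n+(s+\delta)/2-2$, and the theorem follows.

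Let $\mathcal E$ be the sheaf on $\mathcal M$ associated with $E$. The $e$ generators generate $T$ away from $W$. On $\mathcal M\setminus W$ they therefore give a presentation
$$\mathcal F=\bigoplus_{j=1}^e\mathcal O(-a_j)\xrightarrow{\ \phi\ }\mathcal O^{n+1}\longrightarrow\mathcal E\longrightarrow0,\qquad a_j\ge0,$$
where $\phi$ has generic rank $d$. In particular $e\ge d$, so we may assume $\kappa\ge3$.

*Step 1: a section of negative degree.* Fix $x^0\in X^\circ$. Since $\mathcal M$ is nonlinear, there is a vector $w\in P\setminus T_{x^0}X$. Define
$$\lambda=\sum_{i=0}^{n+1}u_i\,\frac{p_i(w)}{p_i}\ \in\ E\otimes_R\mathbb C(X).$$
Choose a covector $\xi$ that vanishes on $T_{x^0}X$ but not on $w$. At the corresponding point of (1), $\lambda$ takes the value $\xi(w)\neq0$. Hence $\lambda$ is nonzero in the fiber of $E$ at a general point.

Now let $x\in X$ represent a point of $\mathcal M\setminus Z$. Then $X$ is smooth at $x$, and a basis of $U_x$ has independent differentials there. So there is a derivation $\theta$ of $\mathcal O_{X,x}$ such that $\theta(\alpha)$ is the constant $\alpha(w)$ for every $\alpha\in U_x$. Subtracting the score of $\theta$, which is zero in $E\otimes\mathbb C(X)$, gives
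$$\lambda=\sum_{i:\ p_i(x)\ne0}u_i\,\frac{p_i(w)-\theta(p_i)}{p_i}\ \in\ E\otimes_R\mathcal O_{X,x}.$$
Thus the homogeneous ideal $\{g\in R:g\lambda\in E\}$ does not vanish at $x$. Since $\lambda$ has degree $-1$ in $p$, it is a section of $\mathcal E(-1)$ on $\mathcal M\setminus Z$.

*Step 2: passing to vector bundles.* Let $Y_1$ be a general linear section of $\mathcal M$ of dimension $q=\kappa-1\ge2$. It is irreducible and misses $Z\cup W$. At its general point, $\phi$ has rank $d$ and $\lambda$ is nonzero.

The kernel of $\phi$ defines a rational section of a Grassmann bundle of $\mathcal F|_{Y_1}$. Resolve this section by a birational morphism $\pi:Y\to Y_1$ with $Y$ smooth and projective. We obtain a subbundle $K\subseteq\pi^*\mathcal F$ of rank $e-d$ that agrees generically with $\ker\pi^*\phi$. Both subsheaves have torsion-free quotients, so they are equal. With $\mathcal G=\operatorname{im}\pi^*\phi$, we have exact sequences
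$$0\to K\to\pi^*\mathcal F\to\mathcal G\to0,\qquad 0\to\mathcal G\to\mathcal O_Y^{n+1}\to\pi^*\mathcal E\to0 .$$

*Step 3: cohomology.* The line bundle $B=\pi^*\mathcal O(1)$ is nef and big. Since $q\ge2$, (KV) gives $H^0(B^{-1})=0$ and $H^1(\pi^*\mathcal F\otimes B^{-1})=0$. Therefore
$$0\ne\pi^*\lambda\in H^0(\pi^*\mathcal E\otimes B^{-1})\hookrightarrow H^1(\mathcal G\otimes B^{-1})\hookrightarrow H^2(K\otimes B^{-1}).$$
So $K\neq0$, and Serre duality gives $H^{q-2}(\omega_Y\otimes K^*\otimes B)\ne0$. The bundle $K^*$ is a quotient of $\bigoplus B^{a_j}$, hence globally generated. Lemma 3.2 now forces $q-2<e-d$, which is (4). ∎

The first of the two lemmas is a variant of Le Potier's vanishing theorem [L, Theorem 7.3.5]. We include a proof because $B$ need not be ample.

**Lemma 3.2.** *Let $Y$ be a smooth projective variety, let $\pi:Y\to\mathbb P^n$ be generically finite onto its image, and put $B=\pi^*\mathcal O(1)$. If $Q$ is a globally generated vector bundle of rank $r\ge1$, then $H^i(Y,\omega_Y\otimes Q\otimes B)=0$ for $i\ge r$.*

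*Proof.* For $r=1$ this is (KV), so let $r\ge2$ and put $q=\dim Y$. Let $D\subset Y\times\mathbb P^{r-1}$ be the zero scheme of a general section of $Q\boxtimes\mathcal O(1)$. It is empty or smooth of pure dimension $q-1$, and adjunction gives $\omega_D=(\omega_Y\otimes\det Q)|_D$.

We first check that $B$ is big on every component of $D$. The section is a general map $\mathcal O^r\to Q$, and the fibers of $D\to Y$ are its projectivized kernels. This map has corank $c$ in codimension at least $c^2$. So the positive-dimensional fibers sweep out a set of dimension at most $\max_{c\ge2}(q-c^2+c-1)=q-3$. Next, choose a proper closed set $Y_0\subset Y$ outside which $\pi$ is quasi-finite. By generality, $D\cap(Y_0\times\mathbb P^{r-1})$ has dimension at most $q-2$. Hence every component of $D$ maps generically finitely to $\mathbb P^n$, as required.

In the rest of the proof, $\mathcal O(j)$ comes from $\mathbb P^{r-1}$. By (KV), $\omega_D\otimes B\otimes\mathcal O(j)$ has no higher cohomology for $j\ge0$. The exact Koszul complex
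$$0\to\mathcal O(-1)\to\mathcal O^r\to\mathcal O(1)^{\binom r2}\to\cdots\to\mathcal O(r-1)\to0$$
then shows that $\mathcal N=\omega_D\otimes B\otimes\mathcal O(-1)$ has $H^i(\mathcal N)=0$ for $i\ge r$.

On the other hand, the Koszul complex of $D$ resolves $\mathcal N$ by the bundles
$$C_j=(\omega_Y\otimes\wedge^{r-j}Q\otimes B)\boxtimes\mathcal O(-j-1),\qquad0\le j\le r.$$
By the Künneth formula, $C_0,\dots,C_{r-2}$ have no cohomology. By (KV), $C_r$ has cohomology only in degree $r-1$. Hence for $i\ge1$,
$$H^i(\mathcal N)\cong H^{i+r-1}(C_{r-1})\cong H^i(Y,\omega_Y\otimes Q\otimes B).\qquad∎$$

The second lemma bounds the tangency locus. For complete intersections, its Step 2 is the known fact that a hyperplane is tangent at only finitely many points [FL].

**Lemma 3.3.** *Let $\mathcal M$ and $s$ be as in Theorem 3.1, and write $\mu(I_{\mathcal M})=n-d+\delta$. Every component of $Z$ has codimension at least $(s-\delta)/2$ in $\mathcal M$.*

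*Proof.* Suppose that a component $Z_0$ has codimension $j\ge1$ with $2j<s-\delta$. Then $Z_0$ is not contained in the singular locus. Let $U\subseteq P^*$ be spanned by the $p_i$ that vanish on $Z_0$. At a general point of $Z_0$, some nonzero element of $U$ vanishes on the tangent space of $X$. This is a closed condition on the smooth locus, so it holds at every point of $Z_0$ where $\mathcal M$ is smooth.

*Step 1: reduction to the smooth case.* Intersect with a general linear space $\mathbb P^N\subseteq\mathbb P(P)$ of codimension $d-s$. It misses the singular locus and is transverse to $\mathcal M$. By transversality, a nonzero form that vanishes on the tangent space at an intersection point remains nonzero on $\mathbb P^N$. Replace $\mathcal M$ by this section, $Z_0$ by a component of its section, and $U$ by its restriction.

Now $\mathcal M$ is smooth and irreducible of dimension $s$, and it spans $\mathbb P^N$. It is cut out as a scheme by $r=N-s+\delta$ forms of degrees $m_i\ge2$. The codimension of $Z_0$ and the stated properties of $U$ are unchanged.

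*Step 2: a lower bound on $\dim U$.* Fix a nonzero linear form $\alpha$, and let $C\subseteq\mathcal M$ be an irreducible closed set along which $V(\alpha)$ is tangent to $\mathcal M$. The Jacobian map
$$\bigoplus_{i=1}^r\mathcal O_C(1-m_i)\to\mathcal O_C^{N+1}$$
has constant rank $N-s$, and its image contains the constant vector $\alpha$. The preimage of $\mathcal O_C\cdot\alpha$ is a subbundle of rank $\delta+1$ that surjects onto $\mathcal O_C$. Its dual is a quotient of $\bigoplus\mathcal O_C(m_i-1)$, hence ample, and has a nowhere vanishing section. By (A), $\dim C\le\delta$. Letting $\alpha$ vary in $\mathbb P(U)$ gives
$$\dim Z_0\le\dim U-1+\delta.\tag{5}$$
Thus $\dim U\ge s-j+1-\delta>j+1$. Choose independent $\alpha_1,\dots,\alpha_{j+1}\in U$.

*Step 3: linear sections are integral.* For $i\le j$ we have $2i<N-r$. By (Lef), the class of any subvariety of $\mathcal M$ of codimension $i$ is an integer multiple of the $i$-th power of the hyperplane class. Its degree is therefore divisible by $\deg\mathcal M$.

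We show by induction on $i\le j$ that the scheme $\mathcal M_i=\mathcal M\cap V(\alpha_1,\dots,\alpha_i)$ is integral of codimension $i$, and that $\alpha_1,\dots,\alpha_i$ span the linear forms vanishing on it. This holds for $i=0$. Suppose it holds for some $i<j$. Then $\alpha_{i+1}$ is nonzero on $\mathcal M_i$, so $\mathcal M_{i+1}$ is Cohen–Macaulay of pure codimension $i+1$ and has degree $\deg\mathcal M$. Divisibility forces it to be irreducible and generically reduced, hence integral. If a linear form $\alpha$ vanishes on it, then $\alpha/\alpha_{i+1}$ is a regular function on $\mathcal M_i$, hence constant. This completes the induction.

Since $Z_0\subseteq\mathcal M_j$ and the dimensions agree, $Z_0=\mathcal M_j$. But then $\alpha_{j+1}$ vanishes on $\mathcal M_j$, a contradiction. ∎

**Corollary 3.4.** *If $\mathcal M$ is smooth and $d\ge5$, then $\mathcal L_{\mathcal M}$ is a complete intersection if and only if $\mathcal M$ is a linear space and the arrangement $\mathcal M\cap\mathcal H$ is free.*

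*If $\mathcal M$ is any nonlinear model for which $\mathcal L_{\mathcal M}$ is a complete intersection, then $\mathcal M$ is a complete intersection and its singular locus lies in $\mathcal H$. If in addition $d\ge5$, that locus is nonempty and has codimension at most $5$.*

*Proof.* Theorem 3.1 with $s=5$ gives the last claim. Together with the linear case in §2.2, it also gives the first. If $\mu(\mathcal I)=n$, then (2) shows that $\mathcal M$ is a complete intersection and that $T$ is free. So $X\setminus\mathcal H$ has free tangent sheaf. Källström [K] proved that a complex local complete intersection variety with locally free tangent sheaf is smooth. ∎

We next construct models that meet the bound. Fix $d\ge3$ and $m\ge2$, and put $k=\lceil d/2\rceil$. On $P=\mathbb C^{d+2}$ with coordinates $x_i$, set $y_i=x_i^m$. For $j\ge0$ define
$$g_j=\sum_{i=1}^{k+1}y_i^{j+1}-\sum_{i=k+2}^{d+2}y_i^{j+1},\qquad\theta_j=\frac1m\sum_{i=1}^{d+2}x_i^{mj+1}\frac{\partial}{\partial x_i}.$$
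Then $\theta_j(y_i)=y_i^{j+1}$ and $\theta_j(g_0)=g_j$.

Consider the reflection arrangement given by the forms $x_i$ and $x_i-\zeta x_l$, where $i<l$ and $\zeta^m=1$. Each form is a linear combination of the others, so some linear relation involves all of them. After scaling, we may list them as $p_0,\dots,p_{n+1}$ with $p_0+\dots+p_n=p_{n+1}$. Let $\mathcal M_{d,m}\subset\mathbb P^n_p$ be the image of the smooth Fermat hypersurface $V(g_0)$. Each $x_i$ is a multiple of one of the $p$'s, so we may regard polynomials in $x$ as polynomials in $p$.

Since $p_i$ divides $\theta_j(p_i)$, the expression
$$\sigma_j=\sum_{i=0}^{n+1}u_i\,\theta_j(p_i)/p_i$$
is a polynomial of bidegree $(mj,1)$ in $(p,u)$.

The second sum in $g_j$ has $k$ or $k+1$ terms; pad it with a zero if necessary. Modulo $g_0,\dots,g_k$, the two $(k+1)$-tuples of variables have the same first $k+1$ power sums. By Newton's identities, all their symmetric functions agree. This has two consequences. First, on $V(g_0,\dots,g_k)$ the first tuple is a permutation of the second, so $g_0,\dots,g_k$ is a regular sequence in $\mathbb C[y]$. Second, for $k<j\le d+1$ there are forms $h_{ji}\in\mathbb C[y]$ of degree $j-i$ with $g_j\equiv\sum_{i=1}^kh_{ji}g_i\pmod{g_0}$. Put
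$$\tau_j=\sigma_j-\sum_{i=1}^kh_{ji}\sigma_i .$$

**Theorem 3.5.** *Let $d\ge3$, $m\ge2$ and $\mathcal M=\mathcal M_{d,m}$.*

*(a) The likelihood ideal of $\mathcal M$ is*
$$J=I_{\mathcal M}+\langle\tau_{k+1},\dots,\tau_{d+1}\rangle+I_2\begin{pmatrix}g_1&\cdots&g_k\\ \sigma_1&\cdots&\sigma_k\end{pmatrix}.$$
*It is generated by $n+\binom{k-1}{2}$ elements, so it is a complete intersection for $d=3,4$.*

*(b) Let $W=\mathcal M\cap V(g_1,\dots,g_k)$, which has codimension $k$. There is a bihomogeneous ideal $J'\supseteq I_{\mathcal M}$ with $n+k-2$ generators such that $J':I_W^\infty=\mathcal I$.*

*(c) For $m=2$, the scaling can be chosen so that $\mathcal M$ is real and meets the open probability simplex in a Zariski dense subset.*

**Example 3.6.** The model $\mathcal M_{4,2}$ is the quadric
$$x_1^2+x_2^2+x_3^2=x_4^2+x_5^2+x_6^2,$$
with the $36$ hyperplanes of the root system $B_6$, so $n=34$. Its likelihood ideal is generated by $29$ linear forms in $p$, the quadric, and the four polynomials
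$$g_1\sigma_2-g_2\sigma_1,\quad\tau_3,\quad\tau_4,\quad\tau_5$$
of bidegrees $(8,1)$, $(6,1)$, $(8,1)$ and $(10,1)$. By Bézout's theorem, its maximum likelihood degree is $2\cdot8\cdot6\cdot8\cdot10=7680$. In Plücker coordinates the same complex quadric has $n=5$ and needs eight generators [HS, Example 1.18].

*Proof of Theorem 3.5.* (a) The listed generators number
$$(n-d)+(d+1-k)+\binom k2=n+\binom{k-1}2.$$
Those involving $u$ are the scores of the vector fields
$$\eta_j=\theta_j-\sum_{i=1}^kh_{ji}\theta_i\quad(k<j\le d+1),\qquad\eta_{ij}=g_i\theta_j-g_j\theta_i\quad(1\le i<j\le k).$$
These fields preserve $\langle g_0\rangle$, so $J\subseteq\mathcal I$.

We verify (3) using the finite map $x\mapsto y$ from $X$ to the hyperplane $\Pi=V(g_0)$ in $y$-space. Let $\mathcal B$ consist of the forms $y_i$ and $y_i-y_l$, $i<l$, on $\Pi$. They are nonzero and pairwise non-proportional, because $g_0$ involves at least five variables. Let $\operatorname{Der}(\mathcal B)$ be the module of derivations $\theta$ of $\mathbb C[\Pi]$ with $\beta\mid\theta(\beta)$ for all $\beta\in\mathcal B$.

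We claim that $\theta_0$ and the $\eta$'s generate $\operatorname{Der}(\mathcal B)$. The argument begins like the proof of Saito's criterion. Given $\theta\in\operatorname{Der}(\mathcal B)$, solve
$$\theta(y_i)=\sum_{j=0}^{d+1}c_jy_i^{j+1}\qquad(1\le i\le d+2)$$
by Cramer's rule. The denominator is $\pm\prod_{\beta\in\mathcal B}\beta$. Modulo any $\beta$, each numerator matrix has a zero row or two equal rows. Hence $c_j\in\mathbb C[\Pi]$.

Since $g_0=0$ on $\Pi$, we have $\sum_{j\ge1}c_jg_j=0$. Subtracting $c_0\theta_0+\sum_{j>k}c_j\eta_j$ from $\theta$ leaves $\sum_{i=1}^kc_i'\theta_i$ with $\sum c'_ig_i=0$. The sequence $g_1,\dots,g_k$ is regular in $\mathbb C[\Pi]$, so this remainder is a combination of the $\eta_{ij}$. This proves the claim.

Fix $x\in X$ with image $y\in\Pi$. For any $v\in\mathbb C^{\mathcal B}$ with coordinate sum zero, there is a data vector $u$ with $\operatorname{dlog}\ell_u=\sum v_\beta\operatorname{dlog}\beta$. By the claim, $\rho(x)$ is therefore at least the dimension of the span of the vectors
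$$\big((\theta(\beta)/\beta)(y)\big)_{\beta\in\mathcal B}\ \in\ \mathbb C^{\mathcal B}/\mathbb C(1,\dots,1),\qquad\theta\in\operatorname{Der}(\mathcal B).$$

Let $F\subseteq\Pi$ be the flat cut out by the forms $\beta$ that vanish at $y$, and let $b$ be the product of the other forms. For $w\in F$, the field $b\,\partial_w$ lies in $\operatorname{Der}(\mathcal B)$. Its vector has entry $b(y)\beta(w)/\beta(y)$ where $\beta(y)\ne0$, and entry zero elsewhere. Since $\mathcal B$ spans $\Pi^*$, these vectors form a subspace of $\mathbb C^{\mathcal B}$ of dimension $\dim F$. If $F\ne\Pi$, it does not contain $(1,\dots,1)$. Hence $\rho(x)\ge\min(d,\dim F)$. There are finitely many flats and $X\to\Pi$ is finite, so (3) holds.

By Lemma 2.2, $J$ has codimension $n$. By the first part of (EN), its $n-k+1$ generators other than the minors form a regular sequence. By the second part, $S/J$ is Cohen–Macaulay. Lemma 2.2 now gives $J=\mathcal I$.

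(b) We use a classical device for determinantal varieties [BV]. Obtain $J'$ from $J$ by replacing the minors with the $2k-3$ sums
$$\sum_{\substack{1\le i<j\le k\\ i+j=t}}(g_i\sigma_j-g_j\sigma_i),\qquad3\le t\le2k-1.$$
This leaves $n+k-2$ generators.

Suppose that $g,\sigma\in\mathbb C^k$, with $g\ne0$, make all these sums vanish. Let $g_i$ be the first nonzero entry of $g$, and subtract a multiple of $g$ from $\sigma$ to make $\sigma_i=0$. If $\sigma$ still had a first nonzero entry $\sigma_j$, the sum for $t=i+j$ would be $\pm g_i\sigma_j\neq0$. So the original $\sigma$ was a multiple of $g$.

Thus, at each point off $W$, the coefficient vectors of the sums span the fiber of the rank $k-1$ bundle $\ker(g_1,\dots,g_k)$. By Nakayama's lemma, $J'$ and $J$ agree over $\mathcal M\setminus W$. Since $J=\mathcal I$ is prime and does not contain $I_W$, we get $J':I_W^\infty=\mathcal I$.

(c) Choose a real point $x^*\in X$ with distinct positive coordinates, and choose the sign of each form so that it is positive at $x^*$. Order the coordinates by their values at $x^*$. The smallest coordinate and the successive differences form a basis of $P^*$. Their sum is the largest coordinate, which we take as $p_{n+1}$.

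Multiply all the remaining forms by a small $\varepsilon>0$. Then $p_{n+1}$ minus their sum is still a positive combination of the basis, and this determines the scaling of the basis forms. All $p_i$ are now positive at the smooth real point $x^*$. A real neighborhood of $x^*$ in $X$ is Zariski dense. ∎

In dimensions one and two, the variety need not be special.

**Theorem 3.7.** *Every smooth complete intersection curve or surface is carried, by a complex linear embedding of its span into some $\mathbb P^n_p$, to a model whose likelihood correspondence is a complete intersection.*

For surfaces we adapt the method of making a plane curve free by adding lines of a pencil, as in [DIPS].

*Proof.* Call the variety $\mathcal M\subseteq\mathbb P(P)$. Suppose that $\alpha_1,\dots,\alpha_l$ span $P^*$ and that their product cuts out a reduced divisor $D$ on $\mathcal M$. Use the coordinates $\alpha_1,\pm\alpha_2,\dots,\pm\alpha_l$, so that $p_+=\alpha_1$. Let $\mathcal T$ be the sheaf of vector fields on $\mathcal M$ tangent to $D$. It is reflexive, hence locally free since $d\le2$. Its determinant $\omega_{\mathcal M}^{-1}(-D)$ is a power of $\mathcal O(1)$.

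Taking scores gives a map $\mathcal T\to\mathcal O^{n+1}$. We check that it has rank $d$ at every point that is not a singular point of $D$. Suppose that the score of $\theta$ vanishes at such a point, and choose $p_j$ nonzero there. Then every $\theta\log(p_i/p_j)$ vanishes at the point. So $\theta$ vanishes there as a tangent vector, and so does $\theta(t)/t$ for a local equation $t$ of $D$. This means that $\theta$ is zero in the fiber of $\mathcal T$.

It is therefore enough to choose $D$ so that

1. $\mathcal T$ is a direct sum of powers of $\mathcal O(1)$, and
2. the score map is nonzero at each singular point of $D$.

Indeed, $\mathcal M$ is projectively normal, so the $d$ summands then give $d$ polynomial scores. They satisfy (3), and Lemma 2.2 applies. For a curve, a general basis of $P^*$ works.

Let $\mathcal M$ be a surface. A general basis of $P^*$ cuts out a normal crossing divisor $D_0$. Take a general pencil $\langle\alpha,\beta\rangle$ of hyperplane sections. Its base points are transverse and lie off $D_0$, and its members have at worst nodes. No member is singular at a point of $D_0$, or tangent to a branch of $D_0$ at a node of $D_0$, since these are conditions of codimension at least two on a hyperplane.

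Let $\Gamma(\alpha,\beta)$ be a product of $r\ge2$ distinct members of the pencil. Include all members that are singular, are tangent to $D_0$, or pass through a node of $D_0$. Put $D=D_0+V(\Gamma)$, which is reduced, and define
$$\psi:\mathcal T\to\mathcal O(2-r),\qquad\psi(\theta)=(\alpha\,d\beta-\beta\,d\alpha)(\theta)/\Gamma .$$
We show that $\psi$ is regular and surjective. Near a point that is not a base point, let $t$ be an affine parameter of the pencil that vanishes there.

If the point is off $V(\Gamma)$, then $\psi(\theta)$ is a unit times $\theta(t)$. In suitable local coordinates, $\partial/\partial t$ is tangent to $D$.

If the point is on $V(\Gamma)$, then $\psi(\theta)$ is a unit times $\theta(t)/t$. In suitable analytic coordinates, the pair $(t,D_0)$ is one of
$$(z_1,\emptyset),\quad(z_1z_2,\emptyset),\quad(z_1^c+z_2,\ V(z_2))\ \text{ with }c\ge1,\quad(z_1+z_2,\ V(z_1z_2)).$$
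In each case a weighted Euler field $\theta$ is tangent to $D$, vanishes at the point, and satisfies $\theta(t)=t$.

Finally, $\psi$ extends across the base points because they have codimension two. At such a point $\alpha,\beta$ are local coordinates, and the logarithmic field $\Gamma_\beta\partial_\alpha-\Gamma_\alpha\partial_\beta$ has $\psi=-r$.

So $\psi$ is surjective. By the determinant formula, its kernel is a power of $\mathcal O(1)$. The extension splits because $H^1(\mathcal M,\mathcal O(i))=0$ for all $i$, which proves condition 1.

Every singular point of $D$ lies on $V(\gamma)$ for a linear factor $\gamma$ of $\Gamma$. Take the weighted Euler field above, or $\alpha\partial_\alpha+\beta\partial_\beta$ at a base point. If $p_j$ is nonzero at the point, then $\theta\log(\gamma/p_j)$ takes the value $1$ there. This proves condition 2. ∎

## 4. Applications and Examples

We first combine the bounds, and then test the hypotheses of our theorems on several classes of models.

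**Example 4.1.** Theorems 3.1, 3.5 and 3.7 give the following values for the minimum of $\mu(\mathcal I)-n$ over all smooth nonlinear models of dimension $d$.

| $d$ | $1,2,3,4$ | $5,6$ | $7,8$ | $2k-1,\ 2k\quad(k\ge2)$ |
|---|---|---|---|---|
| lower bound | $0$ | $1$ | $2$ | $k-2$ |
| upper bound | $0$ | $1$ | $3$ | $\binom{k-1}2$ |

If saturation is allowed as in Theorem 3.1, the lower bound is the exact minimum for every $d\ge3$.

**Example 4.2.** For toric models, smooth or not, the equations of [BCF] give a stronger bound directly. Let the defining matrix $A$ have distinct columns and $d+1$ independent rows. Then $\mathcal M$ spans $\mathbb P^n_p$. Since $\mathcal L_{\mathcal M}$ contains the diagonal of $\mathcal M$, the ideal $\mathcal I$ contains no linear forms.

The $\binom{d+1}2$ maximal minors of $(Au\ \ Ap)$ lie in $\mathcal I$ by [BCF, Theorem 3.1]. They are linearly independent of bidegree $(1,1)$, so they are part of a minimal generating set. Hence
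$$\mu(\mathcal I)\ge(n-d)+\binom{d+1}2=n+\binom d2 .$$
Among these models, only curves can have a complete intersection likelihood correspondence.

**Example 4.3.** The codimension $5$ in Corollary 3.4 occurs in every dimension $d\ge5$. Start with a complete intersection model and $d$ scores that satisfy (3). Define a model in $\mathbb P^{n+2}$, with cone $X\times\mathbb C$, by the coordinates
$$(p_0/2,\ p_1,\dots,p_n,\ z,\ p_0/2-z).$$
Let $v,v'$ be the two new counts, and put $t=2z/p_0$. Up to a constant, the new likelihood function is $t^v(1-t)^{v'}$ times the old one with $u_0$ replaced by $u_0+v+v'$.

Take the old scores with this substitution, together with $v(p_0/2-z)-v'z$. Their rank at $(x,z)$ is $\rho(x)$ if $p_0=z=0$, and $\rho(x)+1$ otherwise. So (3) holds again, and by Lemma 2.2 the new likelihood correspondence is a complete intersection. Iterating from $\mathcal M_{4,2}$ gives quadrics of rank six in every dimension $d\ge5$. Their singular loci have codimension exactly $5$.

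**Example 4.4.** Theorem 3.7 does not extend to dimensions three and four. Let $\mathcal M$ be a smooth hypersurface of degree $m\ge2$ in its span, with $d\in\{3,4\}$, and suppose that $\mathcal L_{\mathcal M}$ is a complete intersection. By (4) and Lemma 3.3, $Z$ has a component $Z_0$ of codimension two. The proof of (5) did not use the assumption on $j$, so it gives $\dim U\ge d-1$.

For $d=4$, it follows that $Z_0$ is a plane. Containing a given plane imposes $\binom{m+2}2$ conditions, and planes in $\mathbb P^5$ form a family of dimension $9$. Together with Example 3.6, this shows that a general hypersurface of degree $m\ge2$ in $\mathbb P^5$ has a linear re-embedding with complete intersection likelihood correspondence if and only if $m=2$.

For $d=3$, either $Z_0$ is a line, or $V(U)$ is a plane whose intersection with $\mathcal M$ is non-reduced. For $m\ge6$, containing a given line imposes $m+1$ conditions, and having a non-reduced section by a given plane imposes at least $2m-1$. Lines and planes in $\mathbb P^4$ form families of dimension $6$. So a general hypersurface of degree at least $6$ in $\mathbb P^4$ has no such re-embedding.

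Two problems remain open. For $d\ge7$ we have not determined the minimum in Example 4.1 when saturation is not allowed. We also do not classify the complete intersection likelihood correspondences of nonlinear models that have $d\le4$ or are singular in codimension at most $5$.
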